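# Affine Formation Control over Short-Range Links: A Fourth-Power Barrier and Near-Optimal Symmetric Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Affine formation protocols usually start from a positive semidefinite equilibrium stress. The condition number $\kappa$ of its gain-scaled follower block sets the number of broadcasts needed by first-order protocols with a relative triggering threshold. This paper determines how small $\kappa$ can be when the weights are symmetric and links have nominal length at most $r$. Suppose that $n$ agents densely fill a convex body in $\mathbb R^d$ of bounded aspect ratio and diameter $Nr$. With $d+1$ well-spread leaders, the best such stress has $\kappa$ of order $N^4$, and no choice of gains does better. The same links achieve order $N^2$ if the leaders enclose the followers and are not required to be in equilibrium. More generally, without that requirement, the optimum is the largest value of $\min\{Rh/r^2,h^4/r^4\}$ over agents at depth $h$ in a leader-free ball of radius $R$ (or 1, if that is larger). This holds up to a factor $O(\ln^4 n)$ for gains of polynomial spread and every leader set whose convex hull contains a ball of radius $r$. The lower bound needs no density assumption, and the matching weights are explicit.

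**Index Terms.** Affine formation control, event-triggered control, fundamental limitations, leader selection, stress matrix.

## I. Introduction

Affine formation control lets a few leaders translate, rotate, scale and shear a large group of agents. Each follower feeds back a weighted sum of differences with its neighbors. Since [2], [3], the weights on undirected networks have usually been taken from a positive semidefinite equilibrium stress of rank $n-d-1$.

Limited communication has motivated event-triggered versions of these protocols. Liu, Liu, Shu and Lam [1] treat general linear agents and use adaptive gains, so that their protocol can be deployed on networks of different sizes without spectral information. Their analysis concerns convergence and Zeno behavior. It leaves open how many broadcasts a large formation needs, and whether better weights, gains or leaders can reduce that number.

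For consensus, the best condition number is of the order of the squared graph diameter, up to logarithms and a polynomially bounded rescaling of the nodes [5], [6]. For affine formations, weights, topologies and leaders have been optimized numerically for given instances [7]–[9]. To our knowledge, the order of the optimum has not been determined.

The closest theoretical work comes from sensor localization. For uniformly random points in a cube, Javanmard and Montanari [10] construct a stress whose spectral gap bound involves the fourth power of the sensing radius. They also bend the cube to show that this power is unavoidable in the error of their algorithm. The fourth power and the idea of bending are thus due to them in that model, which has no leaders or gains. When anchors enclose the other nodes, positive weights appear in barycentric localization [11] and in Connelly's spider webs [12].

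The contributions of this paper, all for symmetric weights on links of nominal length at most $r$, are as follows.

1. **A barrier.** Under the usual stress assumption, $\kappa$ grows at least as the fourth power of the leader separation, measured in link lengths (Theorem 1). For $d+1$ leaders this holds for all gains and all configurations, apart from one degenerate case. A version with a logarithmic loss covers any number of leaders.
2. **A formula for arbitrary leaders.** Leader–follower protocols do not need equilibrium at the leaders. Without it, one geometric quantity bounds $\kappa$ from below, up to logarithms of $n$ and of the gain spread. The bound is matched when the agents fill a convex body and the leaders' hull contains a ball of radius $r$ (Theorem 2). This gives the best use of a leader budget in a ball (Corollary 1).
3. **Exact orders.** For filled formations with $d+1$ well-spread leaders and a permitted gain spread of at least $4n^2$, both optima are found up to constants (Theorem 3). With enclosing leaders, the usual assumption squares the condition number. For relative triggering thresholds, it therefore squares the worst-case broadcast count (Theorem 4).

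Section II states the problem and Section III proves the results. Section IV gives examples, and Section V concludes.

**Notations.** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_1$ is the $\ell^1$ norm, and $x_+=\max\{x,0\}$. The letters $c$ and $C$ denote positive absolute constants that may change between lines. We write $x\asymp y$ if $x/y$ lies between two positive constants, whose dependence is stated.

## II. Preliminaries

### A. Graph Theory

The agents $V=\{1,\dots,n\}$ have nominal positions $a_i\in\mathbb R^d$. They are split into $n_l\ge1$ leaders $V_l$ and a nonempty set $V_f$ of followers. The convex hull of the leaders is $\mathcal P$.

The graph $G_r$ joins two agents when $\|a_i-a_j\|\le r$. A *weight matrix* is a symmetric matrix $\Omega$ with $\Omega\mathbf 1=0$ whose off-diagonal entries $\Omega_{ij}=-w_{ij}$ vanish outside $G_r$. The weights may be negative or zero, so every topology with links of length at most $r$ is covered. The follower block of $\Omega$ is $\Omega_{ff}$.

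### B. Affine Formation

A vector $\varphi\in\mathbb R^n$ is *affine* if $\varphi_i$ is an affine function of $a_i$. A vector is *grounded* if it vanishes on the leaders. A weight matrix is *in equilibrium at $i$* if $\sum_jw_{ij}(a_i-a_j)=0$, that is, if $(\Omega\varphi)_i=0$ for all affine $\varphi$.

**Definition 1.** A weight matrix is *admissible* if it is in equilibrium at every follower and $\Omega_{ff}\succ0$.

The usual hypothesis [1], [3] implies admissibility, but asks for more.

**Assumption 1 (usual stress).** The leaders affinely span $\mathbb R^d$. The weight matrix $\Omega$ is in equilibrium at every agent, is positive semidefinite, and has rank $n-d-1$.

Our constructions need the agents to fill a region.

**Assumption 2 (filled formation).** The $a_i$ are distinct and lie in a compact convex set $\mathcal K$ of diameter $L\ge r$ that contains a ball of radius $\vartheta L$. Every $s\in\mathcal K$ can be written as
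$$s=\sum_j\beta_j(s)a_j,\qquad \sum_j\beta_j(s)=1,\qquad \|\beta(s)\|_1\le3,$$
using only agents within distance $r/4$ of $s$.

We take $\beta(a_i)$ to be the $i$th unit vector, and we put $N=L/r$.

**Remark 1.** Such coefficients exist whenever every point of $\mathcal K$ is within $\vartheta r/32$ of an agent. Let $o$ be the center of the inscribed ball, and put $s_j=s+\frac{jr}{16L}(o-s)$ for $j=1,2$. The ball of radius $\vartheta r/16$ about $s_j$ lies in $\mathcal K$. Hence every open half-space with $s_j$ on its boundary contains an agent within $3\vartheta r/32$ of $s_j$, and $s_j$ is a convex combination of such agents. Now use $s=2s_1-s_2$.

### C. Problem Statement

In [1], a follower with dynamics $\dot p_i=Ap_i+Bu_i$ applies $u_i=K\hat p_i+\hat y_i$, where a hat denotes the last broadcast value. The network enters this input through
$$\dot y_i=-d_i\hat\theta_i,\qquad \hat\theta_i=\sum_jw_{ij}(\hat y_i-\hat y_j),\qquad i\in V_f. \tag{1}$$
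The leaders hold constant values that are an affine function of their nominal positions. For single integrators, (1) is the formation law itself. Under continuous communication and constant gains $d_i>0$, admissibility is necessary and sufficient for the followers to converge to every such affine function from every initial state.

Let $D=\mathrm{diag}\{d_i\}$, and let $\bar\lambda$ and $\underline\lambda$ be the largest and smallest eigenvalues of $D\Omega_{ff}$. Put
$$\kappa=\bar\lambda/\underline\lambda .$$
The *spread* of the gains is $\max_i d_i/\min_i d_i$. Let $\kappa^*(\rho)$ be the infimum of $\kappa$ over admissible weights and gains of spread at most $\rho$. Let $\kappa_0^*(\rho)$ be the same infimum under Assumption 1. The problem is to determine these two quantities.

Write $m_i=1/d_i$ and $\|x\|_m^2=\sum_{i\in V_f}m_i\|x_i\|^2$. For $J\subseteq V_f$, write $m(J)=\sum_{i\in J}m_i$. In lower bounds on $\kappa$, we scale $\Omega$ so that $\bar\lambda=1$. Then all grounded $x,y$ satisfy
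$$|x^T\Omega y|\le\|x\|_m\|y\|_m,\qquad x^T\Omega x\ge\|x\|_m^2/\kappa. \tag{2}$$

## III. Main Results

### A. A Fourth-Power Barrier for the Usual Stress

A *height* is a vector $z$ with $z_i=\nu^Ta_i+\text{const}$ and $\|\nu\|=1$. The heights of two neighbors differ by at most $r$. Define the vectors
$$\phi_s^+=(z-s\mathbf 1)_+,\qquad \phi_s^-=(s\mathbf 1-z)_+ ,$$
whose difference is affine.

**Lemma 1.** Let $\Omega$ be admissible and in equilibrium at every agent, with $\bar\lambda=1$. Let $\gamma\in C^1(\mathbb R)$ have a piecewise continuous, compactly supported second derivative. Put $b_i=\sup_{|s-z_i|<r}|\gamma''(s)|$, and suppose that $b_i=0$ for all leaders. Then the vector $f_i=\gamma(z_i)$ satisfies
$$f^T\Omega f\le\frac{r^4}{6}\sum_{i\in V_f}m_ib_i^2 .$$

*Proof.* The vector $f-\int\gamma''(s)\phi_s^+\,ds$ is affine, and $\Omega\phi_s^+=\Omega\phi_s^-$. Therefore
$$f^T\Omega f=2\iint_{s<t}\gamma''(s)\gamma''(t)\,(\phi_s^-)^T\Omega\phi_t^+\,ds\,dt .$$
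An entry $\Omega_{ij}$ contributes only if $z_i<s<t<z_j\le z_i+r$. We may therefore restrict $\phi_s^-$ and $\phi_t^+$ to the respective sets
$$I_-=\{i:z_i<s<t<z_i+r\},\qquad I_+=\{j:z_j-r<s<t<z_j\}.$$
Every $i$ in either set has $b_i^2\ge|\gamma''(s)\gamma''(t)|$. In particular, both sets contain only followers when this product is nonzero. By (2), twice the integrand is at most
$$\sum_{i\in I_-}m_ib_i^2(s-z_i)^2+\sum_{j\in I_+}m_jb_j^2(z_j-t)^2 .$$
In each sum, the coefficient of a given $m_ib_i^2$ integrates to $\int_0^ru^2(r-u)\,du=r^4/12$. ∎

**Theorem 1.** Let $\Omega$ be admissible and in equilibrium at every agent, as it is under Assumption 1.

(a) Suppose that all leaders lie on two parallel hyperplanes at distance $g>4r$, and that some follower lies on neither. Then, for all positive gains,
$$\kappa\ge\frac{3}{128}\,\frac{g^2(g-4r)^2}{r^4}.$$
For $d+1$ affinely independent leaders, the hyperplanes can be those bounding any altitude of their simplex.

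(b) Suppose that $G_r$ is connected and the configuration has diameter $L_0$. Then, for any leaders and all gains of spread at most $\rho$,
$$\kappa\ge c\left(\frac{L_0}{r\,n_l\ln(n\rho)}\right)^4 .$$

*Proof.* (a) Choose a height for which the hyperplanes are $z=0$ and $z=g$. Let $\gamma(s)=s$ for $s\le g/4$, let $\gamma''=-4/g$ on $[g/4,3g/4]$, and let $\gamma(s)=g-s$ for $s\ge3g/4$. Then $f$ is grounded and nonzero.

We have $b_i=0$ unless $g/4-r<z_i<3g/4+r$. In that range $b_i\le4/g$, and concavity gives $f_i\ge g/4-r$. Thus $b_i\le16|f_i|/(g(g-4r))$ for all $i$. Lemma 1 and (2) give
$$\frac1\kappa\le\frac{r^4}{6}\cdot\frac{256}{g^2(g-4r)^2}.$$

(b) Put $w=L_0/(8n_l)$ and $p=2+\lceil\ln(n\rho)\rceil$. If $w<8pr$, the claim follows from $\kappa\ge1$. Assume $w\ge8pr$, and take the height along a diameter.

The heights span an interval of length $L_0$ with gaps at most $r$. The leaders cut this interval into at most $2n_l$ pieces, so one piece has length at least $4w$. Some agent $i_0$ has height within $r/2$ of its midpoint. Shift the height so that $z_{i_0}=0$. All leaders then have $|z_i|\ge w+r$.

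Let $u(s)=(1-s^2/w^2)_+$ and $\gamma=u^p$. Then $|\gamma''|\le4p^2u^{p-2}/w^2$. Over a distance $r$, the function $u$ changes by at most $1/(4p)$. Consequently
$$b_i\le\frac{64\,e\,p^2}{w^2}f_i\quad\text{if }u(z_i)\ge\tfrac14,\qquad b_i\le\frac{4p^2}{w^2}2^{2-p}\quad\text{otherwise}.$$
Moreover, $4^{2-p}m(V_f)\le m(V_f)/(n\rho)\le m_{i_0}\le\|f\|_m^2$. Lemma 1 and (2) give $1/\kappa\le C(pr/w)^4$. ∎

**Remark 2.** Part (a) does not restrict the gains. It applies to every value taken by the adaptive gains of [1], including their limits. Neither part restricts the degrees or the density of the agents.

### B. Optimal Conditioning for Arbitrary Leaders

We now require only admissibility. Consider an open ball with center $x_0$ and radius $R$ that contains no leader. The *depth* of a point $s$ in this ball is $R-\|s-x_0\|$. Define
$$\Gamma=\max\left\{1,\ \sup\min\left\{\frac{Rh}{r^2},\frac{h^4}{r^4}\right\}\right\}, \tag{3}$$
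where the supremum is over all such balls and the depths $h$ of the agents inside them.

**Theorem 2.**

(a) For every configuration, every admissible $\Omega$, and all gains of spread at most $\rho$,
$$\kappa\ge\frac{c\,\Gamma}{d\,\ln^4(n\rho)} .$$

(b) Suppose that Assumption 2 holds and $\mathcal P$ contains a ball of radius $r$. Then there are admissible weights and gains of spread at most $2n$ with
$$\kappa\le C\vartheta^{-4}\,\Gamma .$$

The lower bound uses an exponential test vector, in the spirit of Combes and Thomas [13]. The following standard fact makes it independent of the degrees.

**Lemma 2.** Let $z$ be any real vector, and suppose that $S_{ij}=0$ whenever $|z_i-z_j|>\delta$. Then the matrix with entries $(z_i-z_j)S_{ij}$ has norm at most $\delta\|S\|$.

*Proof.* Bernstein's inequality [14, Ch. 11] states that an entire function $F$ of exponential type at most $\delta$ satisfies $\sup_{\mathbb R}|F'|\le\delta\sup_{\mathbb R}|F|$. Apply it at $t=0$ to $F(t)=\sum_{i,j}x_iy_jS_{ij}e^{\sqrt{-1}\,t(z_i-z_j)}$ with unit vectors $x,y$. This function is bounded by $\|S\|$ on $\mathbb R$. ∎

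*Proof of Theorem 2(a).* Fix a leader-free ball of radius $R$, and move its center to the origin. Let agent $i_0$ have depth $h\ge2r$. Smaller depths contribute at most 16 to (3).

Let $J$ be the set of agents in the ball, and let $J'=\{i:\|a_i\|<R-r\}$. For $\alpha>0$ and $i,j\in J$, put
$$z_i=\alpha\big((R-r)^2-\|a_i\|^2\big),\qquad u_{ij}=z_i-z_j,\qquad q_{ij}=\alpha\|a_i-a_j\|^2 .$$
Let $f_i=e^{z_i}$ on $J$ and $f_i=0$ elsewhere. Define
$$X=\sum_{i\in J}f_i^2\sum_{j\in J}\Omega_{ij}\Big(1-\frac{u_{ij}-q_{ij}}2\Big).$$
The quantity $u_{ij}-q_{ij}=2\alpha a_i^T(a_j-a_i)$ is affine in $a_j$. Each $i\in J'$ is a follower whose neighbors all lie in $J$, so its inner sum vanishes. Only indices $i\in J\setminus J'$ contribute to $X$, and these have $f_i\le1$.

Substitute $f_i^2=f_if_je^{u_{ij}}$ and symmetrize in $i,j$. This gives the identity
$$f^T\Omega f=X+\sum_{i,j\in J}f_if_j\Omega_{ij}\Big(\Psi(u_{ij})-\frac{q_{ij}}2\cosh u_{ij}\Big), \tag{4}$$
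where
$$\Psi(u)=1-\cosh u+\frac u2\sinh u=\sum_{k\ge2}\frac{(k-1)u^{2k}}{(2k)!}.$$
The quadratic term in $u$ has cancelled.

Put $\delta=2\alpha Rr$ and $\delta'=\alpha dr^2$. On links within $J$ we have $|u_{ij}|\le\delta$. By Lemma 2, entrywise multiplication by $u_{ij}$ multiplies the norm of a matrix supported on these links and the diagonal by at most $\delta$. Applying the lemma twice in each coordinate gives the factor $\delta'$ for $q_{ij}$.

We apply these bounds to the matrix $(\Omega_{ij}/\sqrt{m_im_j})_{i,j\in J}$, whose norm is at most 1. Suppose that $\delta,\delta'\le1$. Then $|X|\le2m(J)$, and the sum in (4) is at most
$$\Big(\Psi(\delta)+\frac{\delta'}2\cosh\delta\Big)\|f\|_m^2\le(\delta^4+\delta')\|f\|_m^2 .$$
Also $z_{i_0}=\alpha(h-r)(2R-r-h)\ge\alpha Rh/4$, and $m(J)\le n\rho\,m_{i_0}$. By (2),
$$\frac1\kappa\le\delta^4+\delta'+2n\rho\,e^{-\alpha Rh/2}.$$
This inequality is trivial if $\delta>1$ or $\delta'>1$, so it holds for all $\alpha>0$.

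Put $\ell=\ln(4n\rho\kappa)$ and choose $\alpha=2\ell/(Rh)$. We obtain
$$\frac1{2\kappa}\le\Big(\frac{4\ell r}{h}\Big)^4+\frac{2d\ell r^2}{Rh}.$$
Taking the supremum in (3) gives $\Gamma\le516\,d\,\kappa\,\ell^4$.

Every follower is joined to a leader by a path in $G_r$, since otherwise $\Omega_{ff}$ would be singular. Hence $h\le nr$ and $\Gamma\le n^4$. Either $\kappa\ge\Gamma$, or $\ell\le\ln(4n^5\rho)\le7\ln(n\rho)$. The claim follows in both cases. ∎

For the upper bound, we first hold each follower in place with its own weight matrix. We then add these matrices with suitable coefficients.

Let Assumption 2 hold. Fix a $(1/r)$-Lipschitz function $\psi\ge0$ on $\mathcal K$ that vanishes on $\mathcal P$, and put $\omega_j=e^{2\psi(a_j)}$. Theorem 2 needs only $\psi=0$.

A *certificate* for $b\in\mathbb R^n$ is a weight matrix $Q$, in equilibrium at all followers, together with a diagonal matrix $E$, such that
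$$0\preceq Q\preceq E,\qquad (b^Tx)^2\le x^TQx\quad\text{for all grounded }x .$$
Its *cost* is $\sum_j\omega_jE_{jj}$. Let $[b]$ be the square root of the infimal cost. Define $[b]_0\ge[b]$ in the same way, with $Q$ in equilibrium at all agents. For a point $s\in\mathcal K$, write $[s]=[\beta(s)]$ and $[s]_0=[\beta(s)]_0$. Both vanish when $s$ is a leader.

Both brackets are absolutely homogeneous in $b$. They are also subadditive. Indeed, if two certificates have costs at most $t_1^2$ and $t_2^2$, combine them with coefficients $(t_1+t_2)/t_1$ and $(t_1+t_2)/t_2$. By Cauchy–Schwarz, the result certifies the sum at cost at most $(t_1+t_2)^2$. We will also use
$$bb^T\preceq\|b\|_1\,\mathrm{diag}\{|b_j|\}. \tag{5}$$

**Lemma 3 (superposition).** Suppose that $[a_i]^2<T\omega_i$ for all followers. Then there are an admissible $\Omega\succeq0$ and gains of spread at most $2n\max_j\omega_j$ with $\kappa\le2T$. If $[a_i]_0^2<T\omega_i$ for all followers, then $\Omega$ can be taken in equilibrium at all agents.

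*Proof.* Choose certificates $(Q_i,E_i)$ of cost at most $T\omega_i$. For followers $i,j$, let $Z_{ji}=(E_i)_{jj}\ge0$. Entrywise, $\omega^TZ\le T\omega^T$. Put
$$m=\sum_{k\ge0}\Big(\frac Z{2T}\Big)^kv,\qquad v_i=\frac1{\omega_i}.$$
Then $\omega^Tm\le2n$, so $1/\omega_i\le m_i\le2n$. Also $Zm\le2Tm$. For $\Omega=\sum_im_iQ_i$ and grounded $x$,
$$\sum_im_ix_i^2\le x^T\Omega x\le\sum_j(Zm)_jx_j^2\le2T\sum_jm_jx_j^2 .$$
Take $d_i=1/m_i$. ∎

For $s\in\mathcal P$, let $\Phi(s)$ be the minimum of $\sum_l\pi_l\|a_l-s\|^2$ over convex combinations $s=\sum_l\pi_la_l$ of leaders. Put $\Phi=\infty$ outside $\mathcal P$. This linear program is familiar from Delaunay triangulations [15]. Its dual gives
$$\Phi(s)=\sup_{x_0\in\mathbb R^d}\Big(\min_{l\in V_l}\|a_l-x_0\|^2-\|s-x_0\|^2\Big). \tag{6}$$

**Lemma 4 (strings).** For $s\in\mathcal P$, we have $[s]\le C(1+\sqrt{\Phi(s)}/r)$. In particular, $[s]\le CN$.

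*Proof.* Write $x(p)=\beta(p)^Tx$, and take an optimal $\pi$. Divide the segment from $a_l$ to $s$ into $k_l=\max\{1,\lceil2\|s-a_l\|/r\rceil\}$ equal parts, with division points $s_{l,0},\dots,s_{l,k_l}$. Define $Q$ by
$$x^TQx=\sum_l\pi_lk_l\sum_{j=1}^{k_l}\big(x(s_{l,j})-x(s_{l,j-1})\big)^2 .$$
Each square involves agents at mutual distance at most $r$ and vanishes on constants. So $Q$ is a weight matrix.

For grounded $x$ and affine $\varphi$, the sums telescope:
$$x^TQ\varphi=x(s)\sum_l\pi_l\big(\varphi(s)-\varphi(a_l)\big)=0 .$$
Thus $Q$ is in equilibrium at the followers. Cauchy–Schwarz gives $x^TQx\ge x(s)^2$. All agents involved are within $r/4$ of $\mathcal P$, so (5) gives a cost at most $C\sum_l\pi_lk_l^2$. Finally, $\Phi\le L^2$ on $\mathcal P$. ∎

**Lemma 5 (beams).** Let $p\ne q$ lie in $\mathcal K$, and let $s=(1-t)p+tq$ with $0\le t\le1$. Put
$$k=\lceil4\|p-q\|/r\rceil,\qquad p_j=p+\tfrac jk(q-p),\qquad g_j=\min\{j(1-t),(k-j)t\}.$$
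Then
$$\big[\beta(s)-(1-t)\beta(p)-t\beta(q)\big]_0\le C\Big(e^{\psi(s)}+\sum_{j=1}^{k-1}g_je^{\psi(p_j)}\Big). \tag{7}$$
For $\psi=0$, the right side is at most $C(1+\|s-p\|\|s-q\|/r^2)$.

*Proof.* Write $s=(1-\tau)p_i+\tau p_{i+1}$ with $0\le\tau\le1$. Define
$$b^{(0)}=\beta(s)-(1-\tau)\beta(p_i)-\tau\beta(p_{i+1}),\qquad b^{(j)}=\beta(p_{j-1})-2\beta(p_j)+\beta(p_{j+1}).$$
Summation by parts shows that the vector in (7) equals $b^{(0)}-\sum_{j=1}^{k-1}g_jb^{(j)}$.

Each of these vectors $b$ is orthogonal to all affine vectors, has $\|b\|_1\le12$, and is supported on agents at mutual distance at most $r$. Hence $bb^T$ is a weight matrix in equilibrium at all agents, and it certifies $b$. Inequality (5), the Lipschitz bound on $\psi$, and subadditivity give (7). The last claim follows from $g_j\le kt(1-t)$. ∎

*Proof of Theorem 2(b).* Take $\psi=0$ and put $H=r\Gamma^{1/4}$. We first show that
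$$\Phi(s)\le9\Gamma r^2\quad\text{if the ball of radius }3H\text{ about }s\text{ lies in }\mathcal K. \tag{8}$$

Fix $x_0$ in (6), and let $R=\min_l\|a_l-x_0\|$ and $h_s=R-\|s-x_0\|$. If $h_s\le0$ or $R\le3H$, the expression in (6) is at most $9H^2\le9\Gamma r^2$.

Otherwise, move from $s$ toward $x_0$ by the distance $\min\{3H,\|s-x_0\|\}$. We reach a point of $\mathcal K$ with depth $h'\ge\max\{h_s,3H\}$. An agent within $r/4$ of that point has depth $h\ge h'/2>H$. Since $h^4/r^4>\Gamma$, definition (3) forces $Rh\le\Gamma r^2$. Thus
$$R^2-\|s-x_0\|^2\le2Rh_s\le4Rh\le4\Gamma r^2,$$
which proves (8).

By Lemma 3, it remains to show that $[a]\le C\vartheta^{-2}\sqrt\Gamma$ for each follower position $a$. Put $\eta=3H/(\vartheta L)$.

Suppose that $\eta\le1/2$. Let $o$ be the center of the inscribed ball of $\mathcal K$, and put $s=a+\eta(o-a)$ and $q=a+2\eta(o-a)$. By convexity, (8) applies to both points. The point $s$ is the midpoint of $a$ and $q$, and $\|s-a\|\le3H/\vartheta$. Lemmas 4 and 5 give
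$$[a]\le2[s]+[q]+C\Big(1+\frac{H^2}{\vartheta^2r^2}\Big)\le C\vartheta^{-2}\sqrt\Gamma .$$

Suppose that $\eta>1/2$, so that $N<6\Gamma^{1/4}/\vartheta$. Let $q$ be the center of a ball of radius $r$ in $\mathcal P$. If $\|a-q\|\le r$, Lemma 4 gives $[a]\le CN$. Otherwise, let $s\in\mathcal P$ be the point at distance $r$ from $q$ on the segment to $a$. The coefficient of $a$ in $s$ is at least $1/N$. Hence
$$[a]\le N\big([s]+[q]+CN\big)\le CN^2\le C\vartheta^{-2}\sqrt\Gamma. \qquad ∎$$

**Remark 3.** These weights can be used in protocols that formally require Assumption 1 but use only the follower rows. Replace $\Omega_{ll}$ by $\Omega_{lf}\Omega_{ff}^{-1}\Omega_{fl}+\Pi$, where $\Pi$ projects onto the orthogonal complement of the affine vectors on the leaders. The result is positive semidefinite, and its kernel consists exactly of the affine vectors. It differs from $\Omega$ only by links between leaders, which may be long but carry no messages.

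Define the *overhang* of the formation as
$$M=\max_i\operatorname{dist}(a_i,\mathcal P)/r .$$
Arbitrarily large balls tangent to a supporting hyperplane of $\mathcal P$ show that
$$\Gamma\ge M^4. \tag{9}$$
Leader selection is thus tied to the approximation of a convex body by polytopes. The exponent $2/(d-1)$ in the next proof is the classical one for that problem [16].

**Corollary 1.** Let $d\ge2$, and let Assumption 2 hold with $\mathcal K$ a ball. Let $N$ and a leader budget $k<n$ exceed constants depending on $d$. Then
$$\min_{|V_l|\le k}\Gamma\ \asymp\ 1+N^2k^{-2/d}+N^4k^{-8/(d-1)},$$
with constants depending only on $d$. This order is attained by a leader set to which Theorem 2(b) applies.

*Proof.* The ball contains $k+1$ disjoint balls with radius of order $Lk^{-1/d}$. It also contains $k+1$ disjoint caps with height of order $Lk^{-2/(d-1)}$. One ball and one cap have no leader. There are agents within $r/4$ of the center of that ball and of the apex of that cap. The lower bound follows from (3) and (9).

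For the upper bound, take an $\ell$-net of $\mathcal K$ and a $w$-net of its boundary, each with at most $k/2$ points, where $\ell\asymp Lk^{-1/d}$ and $w\asymp Lk^{-1/(d-1)}$. Choose a leader within $r/4$ of each net point. Then $\mathcal P$ contains a ball of radius $L/2-\ell-r/4\ge r$.

Consider a leader-free ball with center $x_0$ and radius $R$. If $x_0\in\mathcal K$, then $Rh\le R^2\le(\ell+r)^2$.

Otherwise let $t=\operatorname{dist}(x_0,\mathcal K)$. All agents have depth at most $h'=R-t$. If $h'\le2r+16w^2/L$, the term $h^4/r^4$ obeys the required bound. If not, use a boundary net point within $w$ of the point of $\mathcal K$ nearest to $x_0$. It gives $(R-r)^2\le t^2+(1+2t/L)w^2$. Therefore
$$\frac{Rh'}4\le(R-r)^2-t^2\le w^2+\frac{2Rw^2}L\le w^2+\frac{Rh'}8 .$$
So $Rh\le8w^2$, which is at most a constant times $\ell^2$. ∎

For a disc, about $N^{1/4}$ leaders thus achieve $\kappa=O(N^2)$. With gains of polynomial spread, this number is necessary up to logarithms of $n$.

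### C. Exact Orders with $d+1$ Leaders

**Theorem 3.** Let Assumption 2 hold, let $n_l=d+1$, and suppose that $\mathcal P$ contains a ball of radius $\vartheta L$. For every $\rho\ge4n^2$,
$$\kappa_0^*(\rho)\asymp N^4,\qquad \kappa^*(\rho)\asymp N^2+\Big(\frac M{\ln\rho}\Big)^4 ,$$
with constants depending only on $d$ and $\vartheta$.

*Proof.* In this proof, constants may depend on $d$ and $\vartheta$. Let $o$ be the center of the ball in $\mathcal P$.

*Lower bounds.* Theorem 2(a) and (9) give the term in $M$. For the terms in $N$, choose a height with all leaders at $z=0$ or $z=g$, where $g\ge2\vartheta L$ is an altitude of $\mathcal P$. If $g<8r$, then $N$ is bounded and $\kappa\ge1$ suffices.

Assume $g\ge8r$. By Assumption 2, some follower has height within $r/4$ of $g/2$. Theorem 1(a) then gives $\kappa_0^*(\rho)\ge cN^4$.

Now let $\Omega$ be any admissible matrix. Put
$$J=\{i:g/4-r\le z_i\le3g/4+r\},\qquad \mu(s)=\sum_{|z_i-s|\le r}m_i .$$
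By averaging, some $s\in[g/4,3g/4]$ has $\mu(s)\le4r\,m(J)/g$. Let $\chi$ be the indicator vector of $\{i:z_i>s\}$, and put $F=\chi^T\Omega z$. Since $\Omega z$ vanishes on the followers,
$$z^T\Omega z=gF,\qquad (\phi_s^+)^T\Omega z=(g-s)F .$$
The vector $f=(g-s)z-g\phi_s^+$ is grounded and nonzero. Expanding gives
$$f^T\Omega f=gs(g-s)F+g^2(\phi_s^-)^T\Omega\phi_s^+ .$$
Using $\Omega\mathbf 1=0$, we also have
$$F=-(\mathbf 1-\chi)^T\Omega\phi_s^+-\chi^T\Omega\phi_s^- .$$

Each of the last three products pairs vectors supported on opposite sides of $s$, so only agents with $|z_i-s|\le r$ contribute. By (2), $|F|\le2r\mu(s)$ and $|(\phi_s^-)^T\Omega\phi_s^+|\le r^2\mu(s)$. Hence
$$f^T\Omega f\le g^3r\mu(s)\le4g^2r^2m(J).$$
On $J$ we have $f_i\ge g^2/32$. Thus $\kappa\ge(g/(64r))^2\ge cN^2$.

*Upper bound under Assumption 1.* Take $\psi=0$. Each point in a $j$-dimensional face of $\mathcal P$ lies between a leader and a point of a $(j-1)$-dimensional face. Induction and Lemma 5 give $[s]_0\le CN^2$ on $\mathcal P$.

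For a follower position $a$, the point $s=o+\vartheta(a-o)$ lies in $\mathcal P$. Therefore $\vartheta[a]_0\le[s]_0+[o]_0+CN^2$. Lemma 3 gives $\kappa\le CN^4$ with $\Omega\succeq0$ in equilibrium at all agents. Since $\Omega_{ff}\succ0$ has order $n-d-1$, Assumption 1 holds.

*Upper bound for admissible weights.* Put
$$\varepsilon=\min\Big\{1,\frac{\ln\rho}{4M}\Big\},\qquad \psi(s)=\frac{\varepsilon\operatorname{dist}(s,\mathcal P)}r,$$
with $\varepsilon=1$ if $M=0$. Then $\omega_j\le\sqrt\rho$, so Lemma 3 produces gains of spread at most $\rho$. A follower in $\mathcal P$ has $[a]\le CN$ by Lemma 4.

Let a follower position $a$ have distance $\delta>0$ from $\mathcal P$. Put
$$\eta=\frac\delta{\delta+\vartheta L},\qquad s=a+\eta(o-a),\qquad q=a+\min\{1,2\eta\}(o-a).$$
Write $a=a'+\delta\nu$ with $a'\in\mathcal P$ and $\|\nu\|=1$. Then $s=(1-\eta)a'+\eta(o+\vartheta L\nu)$ lies in $\mathcal P$, and so does $q$. Moreover, $s=(1-t)a+tq$ with $1-t\ge\vartheta/2$, and $\|a-q\|\le2\delta/\vartheta$.

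Apply (7) with $p=a$. Convexity of $\psi$ gives $\psi(p_j)\le(1-j/k)\psi(a)$. If the sum in (7) is nonempty, then $k\le16\delta/(\vartheta r)$, so $\psi(a)/k\ge\varepsilon\vartheta/16$. Since $g_j\le j$,
$$[a]\le C\Big(N+e^{\psi(a)}\sum_{j\ge1}je^{-j\varepsilon\vartheta/16}\Big)\le Ce^{\psi(a)}\big(N+\varepsilon^{-2}\big).$$
Lemma 3 gives $\kappa\le C(N^2+\varepsilon^{-4})$, as required. ∎

**Remark 4.** Both bounds of Theorem 2 are attained in this setting. If $M=0$, then (6) gives $Rh\le\Phi(a_i)\le L^2$, so $\Gamma\le N^2$ and part (b) has the exact order. If $M\asymp N$ and $\ln\rho\le\sqrt N$, then $\Gamma\asymp N^4$ and part (a) has the exact order. The fourth power of the logarithm in part (a) therefore cannot be removed.

### D. Event-Triggered Communication

We finally relate $\kappa$ to the number of broadcasts. Fix an admissible $\Omega$ and gains $D$. Replace $d_i$ in (1) by any measurable gain $\tilde d_i(t)\in[0,d_i]$, which may be adaptive. All agents broadcast at $t=0$.

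Let $e$ be the followers' error and $\epsilon_i=\hat y_i-y_i$. We consider triggering rules that enforce a relative threshold, of the kind used in [4]:
$$\|\epsilon_i(t)\|\le\frac{\tilde d_i(t)\|\hat\theta_i(t)\|}{2\bar\lambda}+\eta_i(t)\quad\text{for almost all }t. \tag{10}$$
Here the $\eta_i$ are fixed square-integrable offsets, such as $\mu e^{-\varpi t}$.

**Theorem 4.** For any gains and triggering rule as above, there is an initial error such that $\|e\|_m$ cannot be halved unless some follower broadcasts at least $\kappa/12$ times. Conversely, some rule satisfying (10) halves every initial error with at most $3\kappa$ broadcasts per follower.

*Proof.* Let $\Omega_{ff}$ act on each coordinate. Put $W=e^T\Omega_{ff}e$ and $X=2\bar\lambda\|\dot y\|_m\|\epsilon\|_m$. Since $\hat\theta=\Omega_{ff}(e+\epsilon)$ and $\tilde d_i\le d_i$,
$$\dot W\le-2\|\dot y\|_m^2+X .$$
Condition (10) gives $X\le\frac43\|\dot y\|_m^2+3\bar\lambda^2\|\eta\|_m^2$. Combining the two inequalities yields
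$$\int_0^TX\,dt\le2W(0)+9\bar\lambda^2\int_0^\infty\|\eta\|_m^2\,dt .$$
Choose $e(0)$ in the eigenspace of $\underline\lambda$, large enough that the right side is at most $3W(0)$.

Between two broadcasts, the squared displacement of $y_i$ is at most $2\int\|\epsilon_i\|\|\dot y_i\|\,dt$. If each follower broadcasts at most $k$ times in $[0,T)$, Cauchy–Schwarz gives
$$\|e(T)-e(0)\|_m^2\le\frac k{\bar\lambda}\int_0^TX\,dt\le\frac{3k}\kappa\|e(0)\|_m^2 .$$
Halving the error therefore requires $k\ge\kappa/12$.

Conversely, take $\tilde d_i=d_i$ and broadcast with period $1/(2\bar\lambda)$. Then (10) holds. Each period multiplies $\|e\|_m$ by at most $1-1/(2\kappa)$, so $\lceil2\kappa\ln2\rceil\le3\kappa$ periods suffice. ∎

**Remark 5.** The rule in [1] has an additional state-dependent term, and its gains have no prior upper bound. Theorem 4 is not claimed for that exact rule. Protocols with memory also fall outside Theorem 4, but for polynomial acceleration the squaring persists. Chebyshev iteration halves the error in $O(\sqrt\kappa)$ rounds. By Markov's inequality, a polynomial $P$ with $P(0)=1$, $|P|\le1$ on $[0,\bar\lambda]$ and $|P(\underline\lambda)|\le1/2$ has degree at least $\sqrt\kappa/2$.

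## IV. Numerical Examples

The following values come from closed-form expressions and the results above, not from simulations.

**Case 1: a line.** Place agents at $0,1,\dots,k$, with leaders at both ends and $r=2$. With equal gains, the path Laplacian is admissible and has $\kappa=\cot^2(\pi/(2k))$. The stress with quadratic form $\sum_j(x_{j-1}-2x_j+x_{j+1})^2$ satisfies Assumption 1 and has $\kappa=\cot^4(\pi/(2k))$. For $k=100$, these values are about $4.1\times10^3$ and $1.6\times10^7$. By Theorem 1(a), no weights and gains under Assumption 1 go below $1.2\times10^5$.

**Case 2: a triangle.** Fill an equilateral triangle of even side $k\ge4$ with the unit triangular lattice, and take $r=4$. Assumption 2 holds with barycentric coordinates in the lattice cells, and $n\asymp k^2$. For $\rho=4n^2$, Theorem 3 gives the following orders.

| Leaders | Best $\kappa$ under Assumption 1 | Best admissible $\kappa$ |
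|---|---|---|
| Three corners | $n^2$ | $n$ |
| Three edge midpoints | $n^2$ | $n^2/\ln^4n$ |

**Case 3: a grid without leaders.** The barrier also limits the ratio $\lambda_{d+2}(\Omega)/\lambda_{\max}(\Omega)$, where $\lambda_{d+2}$ is the smallest nonzero eigenvalue of a usual stress. Let $z$ be a height and $q_i=z_i^2$. Since $\Omega\mathbf 1=\Omega z=0$, the binomial expansion and Lemma 2 give
$$q^T\Omega q=\frac16\sum_{i,j}\Omega_{ij}(z_i-z_j)^4\le\frac{nr^4}6\lambda_{\max}(\Omega).$$
On a $k\times k$ unit grid with $k\ge3$, take $z$ along an axis. The squared distance from $q$ to the affine vectors is $n(k^2-1)(k^2-4)/180$. Hence
$$\frac{\lambda_{4}(\Omega)}{\lambda_{\max}(\Omega)}\le\frac{30\,r^4}{(k^2-1)(k^2-4)} .$$
For $k=100$ and $r=2$, this is below $5\times10^{-6}$.

## V. Conclusions

For symmetric short-range weights on filled convex formations with nondegenerate leaders, the best conditioning is governed by leader-free balls. The resulting formula is exact up to logarithms when the gains have polynomial spread. With $d+1$ well-spread leaders, the usual stress assumption forces order $N^4$ for all gains. Removing equilibrium at the leaders and placing them around the followers gives order $N^2$ with the same links and the same first-order protocol.

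The constructed weights need no semidefinite program, but they are computed offline from the nominal configuration. Computing them in a distributed way remains open, as does the corresponding formula for nonconvex formations. The lower bounds use symmetry and do not apply to directed weights.
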